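# Adaptive Minimax Estimation of the Wasserstein Regression Operator, with Distinct Sampling Thresholds for Predictors and Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Wasserstein regression model of Chen, Lin and Müller, one random distribution is regressed on another through a linear operator between tangent spaces. Their rate for estimating this operator has no matching lower bound and requires far more measurements per distribution than there are distributions. We determine the minimax rate over their model class on a compact interval, including logarithmic factors, for all numbers $n\ge4$ of pairs and $m\ge2$ of measurements per distribution. The lower bound excludes the borderline eigenvalue decay below which the class is empty. The rate involves all four decay exponents of the model and is attained by an estimator that adapts to them. It has an elbow, beyond which ill-posedness amplifies the error from sampling the responses but not the error from sampling the predictors. We also find the separate predictor and response sample sizes that are necessary and sufficient for the full-data rate. For the regular densities considered by those authors, fewer than $n^{1/2}$ measurements suffice, in place of more than $n^{3/2}$.

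## 1 Introduction

Linear regression with an infinite-dimensional predictor is an inverse problem. If the predictor eigenvalues decay like $j^{-\theta}$ and the regression coefficients like $j^{-\rho}$, the minimax squared error from $n$ fully observed curves is of order
$$n^{-\gamma},\qquad \gamma=\frac{2\rho-1}{\theta+2\rho}.$$
Hall and Horowitz (2007) proved this for scalar responses, and Imaizumi and Kato (2018) for functional responses. Yan and Yao (2026) give minimax rates for discretely observed curves.

Chen, Lin and Müller (2023), henceforth CLM, brought this model to random distributions by regressing one logarithmic map on another. Their class has two further exponents, $\vartheta$ and $\varrho$, on the response side. Their Theorem 1 bounds the error by the maximum of $n^{-\gamma}$ and a second term, which can be polynomially larger. Their Theorem 2 keeps this bound when each distribution is seen through $m$ draws. With the distribution estimators they discuss, $m$ must grow faster than $n^2$ in general, and faster than $n^{3/2}$ for regular densities.

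Related work treats other targets. Ghodrati and Panaretos (2022) obtain the minimax rate when the regression parameter is a single transport map. Zhou and Müller (2024) study sampled responses with Euclidean predictors, and Ghosal et al. (2021) use L-moments as predictors of a scalar. Peng et al. (2026) show that barycenters are not identifiable for bounded $m$.

The closest work is by Bourarach, Heck and Patilea (2026). They show that the mean and covariance of random quantile functions of smoothness $s$ have squared minimax rate $n^{-1}+\tau$, where $\tau=\{m\min(m,\log n)\}^{-s}$ and $s=1/2$ stands for unrestricted distributions. We use their unbiased Legendre estimates and their splitting of each sample. Like them, we base lower bounds on conditional moment matching in affine families of distributions; see also Vinayak et al. (2019). Their targets do not involve inverting a covariance operator.

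Our aim is to find the effect of sampling on the regression operator. For a common $m$, we show that the minimax squared Hilbert–Schmidt risk is of order
$$n^{-\gamma}+\tau^{\kappa},\qquad \kappa=1-\frac{\theta}{\theta+2\rho-1}\Big(1-\frac{2\varrho-1}{\vartheta}\Big)_+,\tag{1}$$
with an additional, exact, logarithmic factor when $2\varrho=\vartheta+1$. The exponent $\kappa$ is due to the responses alone. The main difficulty lies in the lower bound. It needs indistinguishable laws of monotone functions that satisfy the linear model exactly, and that meet all spacing, moment and decay conditions in their own eigenbases.

Section 2 describes the model. Section 3 presents the estimator and the results. Proofs are in the Supplement.

## 2 Methodology

### 2.1 Tangent Spaces and Parallel Transport

We consider distributions $\mu$ on $[0,1]$, with quantile functions $Q_\mu\in\mathcal H=L^2(0,1)$ and Wasserstein distance $d_W(\mu,\mu')=\|Q_\mu-Q_{\mu'}\|$. At an atomless $\mu_*$ with distribution function $F_*$, the logarithmic map is $\mathrm{Log}_{\mu_*}\mu=Q_\mu\circ F_*-\mathrm{id}$.

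The map $g\mapsto g\circ Q_{\mu_*}$ is unitary from $L^2(\mu_*)$ onto $\mathcal H$, with inverse $f\mapsto f\circ F_*$. It sends $\mathrm{Log}_{\mu_*}\mu$ to $Q_\mu-Q_{\mu_*}$ and turns the parallel transport of CLM into the identity. Their loss is therefore the squared Hilbert–Schmidt distance between operators on $\mathcal H$, whichever atomless base points are used. We work in $\mathcal H$ and write $(f\otimes g)x=\langle g,x\rangle f$.

### 2.2 Distribution-to-Distribution Regression and Covariance Structure

Let $(\nu_1,\nu_2)$ be random distributions with quantile functions $Q_1,Q_2$. Put $X=Q_1-\mathbb EQ_1$ and $Y=Q_2-\mathbb EQ_2$. Their covariance operators are $\mathcal C=\sum_j\lambda_j\phi_j\otimes\phi_j$ and $\sum_k\varsigma_k\psi_k\otimes\psi_k$, with decreasing eigenvalues. The model is
$$\mathbb E(Y\mid X)=\Gamma X,\qquad \Gamma=\sum_{j,k}b_{jk}\,\psi_k\otimes\phi_j .$$
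For $s\in\{1/2,1,2,3,\dots\}$ and $C>1$, let $\mathscr F_s$ consist of the laws that satisfy this model and the following conditions.

- **(A1)** Almost surely, $\nu_1$ and $\nu_2$ are atomless. If $s\ge1$, the weak derivatives of $Q_1$ and $Q_2$ of orders $1,\dots,s$ are bounded by $C$.
- **(A2)** $\mathbb E\langle X,\phi_j\rangle^4\le C\lambda_j^2$ and $\mathbb E\langle Y,\psi_k\rangle^4\le C\varsigma_k^2$.
- **(A3)** $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-\theta-1}$ and $\varsigma_k-\varsigma_{k+1}\ge C^{-1}k^{-\vartheta-1}$.
- **(A4)** $|b_{jk}|\le Cj^{-\rho}k^{-\varrho}$.

The class $\mathscr F_{1/2}$ is that of CLM on $[0,1]$. Their monotonicity assumption is automatic, since $\mathbb EQ_2+\Gamma X=\mathbb E(Q_2\mid X)$. Their regular densities, with $\max(f,1/f,|f'|)\le R$ on a supporting interval, satisfy (A1) with $s=2$ and $C\ge R^4$.

We assume throughout that
$$\theta,\vartheta\ge2s+1,\qquad \varrho>1,\qquad 2\rho-1>\max(1,s)\,\theta.\tag{2}$$
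The first condition is necessary for $\mathscr F_s$ to be nonempty (Lemma 1). For $s\le2$, the last is weaker than the condition $\rho>\theta+1$ of CLM.

## 3 Estimation

### 3.1 Distribution Estimation

There are $n\ge4$ independent copies $(\nu_{1i},\nu_{2i})$ of $(\nu_1,\nu_2)$. Given these, we observe independent samples of size $m_1$ from each $\nu_{1i}$ and of size $m_2$ from each $\nu_{2i}$. Here $2\le m_a\le\infty$, and $m_a=\infty$ means full observation. Fix an upper bound $N\ge\theta+2\rho$ and set
$$\tau_a=\{m_a\min(m_a,\log n)\}^{-s},\qquad L_a=\Big\lfloor\sqrt{m_a\min(m_a,\log n)/(36N)}\Big\rfloor,\qquad G=n^{1/(3N)} .$$

Let $\mathsf p_l$ be the orthonormal Legendre polynomials in $\mathcal H$, and let $\Pi_a$ project onto the degrees at most $L_a$. From the order statistics $Z_{(1)},\dots,Z_{(k)}$ of $k\ge m_a/3$ draws, form
$$\widehat Q=\sum_{l=0}^{L_a}\frac1{k\varpi_l}\sum_{r=1}^kZ_{(r)}\langle\mathsf b_r,\mathsf p_l\rangle\,\mathsf p_l,\qquad \varpi_l=\prod_{i=1}^l\frac{k-i}{k+i},\tag{3}$$
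where $\mathsf b_r$ is the Beta$(r,k-r+1)$ density. This is the estimate of Bourarach et al. (2026). Its coefficients are rescaled sample L-moments (Hosking, 1990).

Apply (3) to two disjoint halves of each predictor sample to get $\widehat Q_{1i}'$ and $\widehat Q_{1i}''$, and to each response sample to get $\widehat Q_{2i}$. If $m_a=\infty$, take $\widehat Q=Q$ and $\Pi_a=I$.

### 3.2 Regression Operator Estimation

Put $\widehat X_i'=(\widehat Q'_{1,2i}-\widehat Q'_{1,2i-1})/\sqrt2$, and define $\widehat X_i''$ and $\widehat Y_i$ in the same way. Form two groups of $\lfloor n/4\rfloor$ such differences. Let $\widehat{\mathcal C}_1$ and $\widehat{\mathcal C}_2$ be the two group averages of $(\widehat X_i'\otimes\widehat X_i''+\widehat X_i''\otimes\widehat X_i')/2$. Let $\widehat{\mathcal C}_\times$ be the average of $\widehat Y_i\otimes\widehat X_i'$ over the second group.

Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the positive eigenvalues of $\widehat{\mathcal C}_1$, and let $P_J$ project onto the first $J$ eigenfunctions. With $\delta=Gn^{-1/2}\log n$, let $\bar J$ be the number of eigenvalues that are at least $4\delta+\tau_1$. For $1\le J\le\bar J$ define
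$$\widehat\Gamma_J=\widehat{\mathcal C}_\times(P_J\widehat{\mathcal C}_2P_J)^{+},\qquad w_J^2=A\,\frac{(1+v_1+v_2)\{J+(1+v_1/\widehat\lambda_J)\log n\}}{n\widehat\lambda_J}.$$
Here $+$ denotes the pseudoinverse, $v_a=Gm_a^{-\min(s,1)}$, and $A$ is a constant.

Following Goldenshluger and Lepski (2011), let $\widehat J$ minimize $D_J+2w_J$, where
$$D_J=\max_{J\le J'\le\bar J}\big(\|\widehat\Gamma_{J'}-\widehat\Gamma_J\|_{\rm HS}-2w_{J'}\big)_+ .$$
The estimator $\widehat\Gamma$ is the projection of $\widehat\Gamma_{\widehat J}$ onto the Hilbert–Schmidt ball of radius $2C$, which contains $\Gamma$. If $\bar J=0$, put $\widehat\Gamma=0$. The construction uses $s$, $C$ and $N$, but not the four exponents.

### 3.3 Minimax Theory

Constants in $\lesssim$ and $\asymp$ never depend on $n$, $m_1$, $m_2$ or the law in $\mathscr F_s$. Define $\Phi(0)=0$ and, for $0<\tau\le1$,
$$S(\tau)=\sum_{1\le k\le\tau^{-1/\vartheta}}k^{\vartheta-2\varrho},\qquad \Phi(\tau)=\tau\,S(\tau)^{\theta/(\theta+2\rho-1)} .$$
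If $2\varrho\ne\vartheta+1$, then $\Phi(\tau)\asymp\tau^\kappa$ with $\kappa$ as in (1). Otherwise $\Phi(\tau)\asymp\tau\{\log(e/\tau)\}^{\theta/(\theta+2\rho-1)}$.

**Theorem 1.** *Assume (2), and fix $A\ge A_0$, where $A_0$ depends only on $(s,C,N)$. Then*
$$\sup_{\mathscr F_s}\mathbb E\|\widehat\Gamma-\Gamma\|_{\rm HS}^2\lesssim\alpha:=n^{-\gamma}+\tau_1+\Phi(\tau_2).$$

The proof does not use (A2), and it uses the response spacing only through $\varsigma_k\gtrsim k^{-\vartheta}$. For full observation and known exponents, the bound is essentially that of Imaizumi and Kato (2018).

**Theorem 2.** *Assume (2) and $\theta,\vartheta>2s+1$. There are $C_0,c>0$, depending only on $s$ and the exponents, such that for $C\ge C_0$ every estimator $\widetilde\Gamma$ satisfies*
$$\sup_{\mathscr F_s}\mathbb P\Big(\|\widetilde\Gamma-\Gamma\|_{\rm HS}^2\ge c\big\{n^{-\gamma}+\min(\tau_1,n^{-1/2})+\Phi(\tau_2)\big\}\Big)\ge c .$$

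For $s=2$, the densities used in the proof satisfy $\max(f,1/f,|f'|)\le4$. The bound therefore also applies to the regular densities of CLM.

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If $m_1\ge m_2$ or $\tau_1\le n^{-1/2}$, the minimax risk over $\mathscr F_s$ is of order $\alpha$.*

*(b) Let $2\rho>\theta+2$ and $2\varrho\ne\vartheta+1$. As $n\to\infty$, the minimax risk is $O(n^{-\gamma})$ if and only if*
$$m_1\gtrsim\frac{n^{\gamma/s}}{\log n}\qquad\text{and}\qquad m_2\gtrsim\frac{n^{\gamma/(s\kappa)}}{\log n}.$$
*If $2\varrho=\vartheta+1$, the same holds with the second threshold multiplied by $(\log n)^{\theta/\{s(\theta+2\rho-1)\}}$.*

Part (a) covers every common sample size $m_1=m_2$. We leave open whether the term $\tau_1$ is sharp when it is much larger than both $n^{-1/2}$ and $\Phi(\tau_2)$.

Since $\kappa>\gamma$, both thresholds are $o(n^{1/s})$. For example, take $\theta=\vartheta=6$, $\rho=8$ and $\varrho=4$.

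| | Squared error | $m$, unrestricted | $m$, regular densities |
|---|---|---|---|
| CLM, Theorem 2 | $n^{-217/484}\approx n^{-0.45}$ | $n^{28/11}$ | $n^{21/11}$ |
| Corollary 1 (sharp) | $n^{-15/22}\approx n^{-0.68}$ | $n^{15/11}/\log n$ | $n^{15/44}/\log n$ |

Theorem 1 also bounds the prediction error. Let $\bar Q_1$ and $\bar Q_2$ be the averages of the $\widehat Q'_{1i}$ and the $\widehat Q_{2i}$. Let $\widehat\nu_2(\mu)$ be the distribution whose quantile function is nearest to $\bar Q_2+\widehat\Gamma(Q_\mu-\bar Q_1)$.

**Corollary 2.** *Under the conditions of Theorem 1, $\mathbb E\,d_W^2\{\widehat\nu_2(\mu),\mathbb E_\oplus(\nu_2\mid\nu_1=\mu)\}\lesssim\alpha$ for almost every value $\mu$ of $\nu_1$, where $\mathbb E_\oplus$ is the conditional Fréchet mean.*

# Supplement

## S.1 Proofs and Ancillary Results

For operators, $\|\cdot\|$ is the operator norm, and $P^\perp=I-P$. Summing (A3) gives $\lambda_j\ge\lambda_j-\lambda_{2j}\gtrsim j^{-\theta}$ and $\varsigma_k\gtrsim k^{-\vartheta}$.

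### S.1.1 Properties of the Distribution Estimates

The properties of (3) below are essentially those in Bourarach et al. (2026). We include the short proof.

**Lemma 1.** *Let $Q$ be a fixed quantile function as in (A1). Its squared distance from the polynomials of degree at most $L$ is $\lesssim(L+1)^{-2s}$. The estimate (3) satisfies*
$$\mathbb E\widehat Q=\Pi_aQ,\qquad\|\widehat Q\|^2\le G,\qquad\mathbb E\|\widehat Q-\Pi_aQ\|^2\lesssim v_a .$$
*Moreover, $\mathscr F_s$ is empty if $\min(\theta,\vartheta)<2s+1$.*

*Proof.* For $s\ge1$ the first claim is Jackson's theorem. For $s=1/2$, extend $Q$ by $1$ to the right and put $f(p)=h^{-1}\int_p^{p+h}Q$. Monotonicity gives $\|f-Q\|^2\le h$ and $\|f'\|^2\le1/h$. The Legendre equation gives $\sum_ll(l+1)\langle f,\mathsf p_l\rangle^2\le\|f'\|^2$. Take $h=1/(L+1)$.

It follows that $\sum_{j>L+1}\lambda_j\lesssim L^{-2s}$, which forces $\theta\ge2s+1$. The same argument applies to $\vartheta$.

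Give $\mathbb R^k$ the averaged inner product, and let $Bf=(\langle f,\mathsf b_r\rangle)_{r\le k}$. The vector $Z$ of order statistics has mean $BQ$. The operator $B^*B$ is the Bernstein–Durrmeyer operator, which satisfies $B^*B\mathsf p_l=\varpi_l\mathsf p_l$ for $l<k$ (Derriennic, 1981). Hence $\widehat Q$ is unbiased for $\Pi_aQ$, and $Z\mapsto\widehat Q$ has squared norm $1/\varpi_{L_a}$. Since $L_a\le k/2$, this is at most $\exp(4L_a^2/k)\le G$.

It remains to show that $k^{-1}\sum_r\operatorname{var}Z_{(r)}\lesssim k^{-\min(s,1)}$. For two independent empirical distribution functions $F_k,F_k'$, this average is at most $\mathbb E\int|F_k-F_k'|\le k^{-1/2}$. If $Q$ is $C$-Lipschitz, each variance is at most $C^2/k$. ∎

### S.1.2 Proof of the Upper Bound

We use the following consequence of Talagrand's inequality (Bousquet, 2002). Let $\bar\xi$ be the average of $k$ independent copies of a Hilbert-valued $\xi$ with $\|\xi\|\le b$. With probability at least $1-e^{-x}$,
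$$\|\bar\xi-\mathbb E\xi\|^2\lesssim\frac{\mathbb E\|\xi\|^2+x\sup_{\|u\|=1}\mathbb E\langle\xi,u\rangle^2}{k}+\frac{b^2x^2}{k^2},\tag{S.1}$$
with a universal constant. We always take $x=2\log n$.

*Proof of Theorem 1.* The loss is bounded. We may therefore assume that $\alpha$ is below a small constant, so that $n$ is large, and discard events of probability $O(1/n)$.

*Step 1: projecting the response.* We show that
$$\|\Pi_2^\perp\Gamma\|_{\rm HS}^2\lesssim\Phi(\tau_2).\tag{S.2}$$
Assume $\tau_2>0$, and put $K=\lfloor\tau_2^{-1/\vartheta}\rfloor$ and $S=S(\tau_2)$. Then $K^{1-2\varrho}\lesssim\tau_2S$. By Lemma 1, $\sum_k\varsigma_k\|\Pi_2^\perp\psi_k\|^2=\mathbb E\|\Pi_2^\perp Y\|^2\lesssim\tau_2$. The Cauchy–Schwarz inequality gives
$$\|\Pi_2^\perp\Gamma\phi_j\|\le\sum_{k\le K}|b_{jk}|\,\|\Pi_2^\perp\psi_k\|+\Big(\sum_{k>K}b_{jk}^2\Big)^{1/2}\lesssim j^{-\rho}(\tau_2S)^{1/2}.$$
By Jensen's inequality, we also have
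$$\sum_j\lambda_j\|\Pi_2^\perp\Gamma\phi_j\|^2=\mathbb E\|\Pi_2^\perp\Gamma X\|^2\le\mathbb E\|\Pi_2^\perp Y\|^2\lesssim\tau_2 .$$
Use the second bound for $j\le J$ and the first for $j>J$. This gives $\|\Pi_2^\perp\Gamma\|_{\rm HS}^2\lesssim\tau_2(J^\theta+SJ^{1-2\rho})$. The choice $J=\lceil S^{1/(\theta+2\rho-1)}\rceil$ proves (S.2).

*Step 2: the error for each $J\le\bar J$.* Constants in this step depend only on $(s,C,N)$. Put $\mathcal C_\Pi=\Pi_1\mathcal C\Pi_1$ and $t=\|\Pi_1^\perp\mathcal C^{1/2}\|_{\rm HS}^2\lesssim\tau_1$. Conditional independence and Lemma 1 give
$$\mathbb E\widehat{\mathcal C}_1=\mathbb E\widehat{\mathcal C}_2=\mathcal C_\Pi,\qquad \mathbb E\widehat{\mathcal C}_\times=\Pi_2\Gamma\mathcal C\Pi_1 .$$
By (S.1), we may assume that $\widehat{\mathcal C}_1$ and $\widehat{\mathcal C}_2$ are within Hilbert–Schmidt distance $\delta$ of $\mathcal C_\Pi$.

Write $P=P_J$ and $\mathcal C_P=P\mathcal CP$, and take inverses on the range of $P$. Then $\mathcal C_P\succeq\frac34\widehat\lambda_JP$ and $P\widehat{\mathcal C}_2P\succeq\frac23\mathcal C_P$. Let $\Gamma_J=\Gamma\mathcal CP\mathcal C_P^{-1}$, so that
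$$\Gamma_J-\Gamma=\Gamma P^\perp(P^\perp\mathcal CP\mathcal C_P^{-1}-I).$$
Since $(\Pi_1-P)\widehat{\mathcal C}_1P=0$,
$$\|P^\perp\mathcal CP\mathcal C_P^{-1}\|\le\delta\|\mathcal C_P^{-1}\|+\|\Pi_1^\perp\mathcal C^{1/2}\|\,\|\mathcal C_P^{-1/2}\|\lesssim1 .$$
Consequently
$$\|\Gamma_J-\Gamma\|_{\rm HS}\lesssim\|\Gamma P_J^\perp\|_{\rm HS},\qquad\|\Gamma_J\|\lesssim1.\tag{S.3}$$

Now let $Z=(\widehat{\mathcal C}_\times-\Pi_2\Gamma_J\widehat{\mathcal C}_2)P\mathcal C_P^{-1/2}$. Then $\widehat\Gamma_J-\Pi_2\Gamma_J=Z\mathcal C_P^{1/2}(P\widehat{\mathcal C}_2P)^{-1}$, and so
$$\|\widehat\Gamma_J-\Pi_2\Gamma_J\|_{\rm HS}^2\lesssim\|Z\|_{\rm HS}^2/\widehat\lambda_J .$$

Given the first group, $Z$ is a centered average of independent copies of a sum $\xi$ of three operators $y\otimes z$. In each, $z$ is $\mathcal C_P^{-1/2}P$ applied to $\widehat X'$ or $\widehat X''$. Given the latent distributions, $y$ is independent of $z$ and has second moment $\lesssim1+v_1+v_2$. Also, $\mathbb E\,z\otimes z$ is $P$ plus a nonnegative operator of trace $\lesssim v_1/\widehat\lambda_J$. Therefore, for $\|u\|_{\rm HS}=1$,
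$$\mathbb E\|\xi\|_{\rm HS}^2\lesssim(1+v_1+v_2)(J+v_1/\widehat\lambda_J),\qquad\mathbb E\langle\xi,u\rangle_{\rm HS}^2\lesssim(1+v_1+v_2)(1+v_1/\widehat\lambda_J).$$
Since $\|\xi\|_{\rm HS}^2\lesssim G^2/\widehat\lambda_J$, the last term in (S.1) is $\lesssim\delta^2/(n\widehat\lambda_J)\lesssim1/n$. We have $\bar J\le n$. For $A\ge A_0$, a union bound thus lets us assume that
$$\|\widehat\Gamma_J-\Pi_2\Gamma_J\|_{\rm HS}\le w_J\quad\text{for all }J\le\bar J.\tag{S.4}$$

*Step 3: selection.* The sequence $w_J$ increases and $\|\Gamma P_J^\perp\|_{\rm HS}$ decreases. Hence (S.3) and (S.4) give $D_J\lesssim\|\Gamma P_J^\perp\|_{\rm HS}$. For every $J\le\bar J$,
$$\|\widehat\Gamma_{\widehat J}-\widehat\Gamma_J\|_{\rm HS}\le D_{\min(J,\widehat J)}+2w_{\max(J,\widehat J)}\le2(D_J+2w_J).$$
With (S.2), this yields
$$\|\widehat\Gamma-\Gamma\|_{\rm HS}^2\lesssim\Phi(\tau_2)+\|\Gamma P_J^\perp\|_{\rm HS}^2+w_J^2 .\tag{S.5}$$

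*Step 4: a good value of $J$.* Take $J=\lfloor\alpha^{-1/(2\rho-1)}\rfloor$ and $J_n=n^{1/(\theta+2\rho)}$. Then $J\le J_n$, $G\le J_n^{1/3}$ and $n^{-\gamma}=J_n^{\theta+1}/n$. By (2), both
$$\delta J^\theta\le J_n^{-1/6}\log n\qquad\text{and}\qquad\tau_1J^\theta\le\alpha^{1-\theta/(2\rho-1)}$$
are as small as we wish.

The nonzero eigenvalues of $\mathcal C_\Pi$ are those of $\mathcal C-\mathcal C^{1/2}\Pi_1^\perp\mathcal C^{1/2}$. Weyl's inequality gives $\lambda_j-t-\delta\le\widehat\lambda_j\le\lambda_j+\delta$, with missing eigenvalues read as zero. Thus $\widehat\lambda_J\gtrsim J^{-\theta}$ and $J\le\bar J$.

Since $\tau_a\le\alpha\le J^{1-2\rho}$, condition (2) gives $v_a\le G\tau_a^{1/\max(1,s)}\log n\le GJ^{-\theta}\log n$. Therefore
$$w_J^2\lesssim n^{-1}(J^\theta+G\log n)(J+G\log^2n)\lesssim n^{-\gamma}.$$

Finally, let $P'=\Pi_1-P_J$ and $j\le J/2$. Because $P'$ commutes with $\widehat{\mathcal C}_1$,
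$$(\lambda_j-\widehat{\mathcal C}_1)P'\phi_j=P'(\mathcal C_\Pi-\widehat{\mathcal C}_1)\phi_j+P'\mathcal C\Pi_1^\perp\phi_j .$$
The left side has norm at least $(\lambda_j-\lambda_{J+1}-\delta)\|P'\phi_j\|\gtrsim j^{-\theta}\|P'\phi_j\|$. We have $\|P'\mathcal CP'\|\le\lambda_{J+1}+2\delta\le\lambda_j$, so the last term has norm at most $(t\lambda_j)^{1/2}\|\Pi_1^\perp\phi_j\|$. As $\sum_j\lambda_j\|\Pi_1^\perp\phi_j\|^2=t$, we obtain
$$\sum_{j\le J/2}j^{-2\theta}\|P'\phi_j\|^2\lesssim\delta^2+t^2 .$$
By the Cauchy–Schwarz inequality and $\sum_jj^{\theta-2\rho}<\infty$,
$$\|\Gamma P_J^\perp\|_{\rm HS}^2\lesssim\Big\{\sum_{j\le J/2}j^{-\rho}\big(\|\Pi_1^\perp\phi_j\|+\|P'\phi_j\|\big)\Big\}^2+J^{1-2\rho}\lesssim t+(\delta^2+t^2)J^\theta+J^{1-2\rho}\lesssim\alpha .$$
Substitution in (S.5) completes the proof. ∎

### S.1.3 Constructions for the Lower Bound

We build quantile functions from two halves. The left half supplies a prescribed spectrum. The right half contains a direction in which a change of conditional mean cannot be detected. Throughout this subsection $\vartheta>2s+1$, and everything applies equally with $\theta$ in its place.

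Call a function $V$ that vanishes on $[1/2,1]$ *admissible* if $\mathrm{id}+V$ is an increasing bijection of $[0,1/2]$. If $s\ge1$, require also that $V\in C^s[0,1]$, with derivatives of orders $1,\dots,s$ bounded by $1/2$.

Let $\mathcal R$ be the convex set of strictly increasing left-continuous maps $q:(1/2,1)\to[1/2,1]$. If $s\ge1$, require also that $q-\mathrm{id}$ be smooth and compactly supported, with the same derivative bounds. Joining $\mathrm{id}+V$ to $q$ gives a quantile function that satisfies (A1) for $C\ge2$. Write $\nu_q$ for the image under $q$ of the uniform law on $(1/2,1)$.

Let $U$ be uniform on $[0,2\pi]$, and put $\zeta_k=\zeta_k(U)=\sqrt2\cos kU$. These variables are centered and orthonormal. For real $x>0$, put $\sigma_x=\sigma x^{-\vartheta/2}$, where $\sigma\le1$ is a small constant. For finitely supported sequences define
$$\|z\|_*=\sup_t\Big|\sum_kz_k\exp(\mathrm ikt)\Big|,\qquad[z]=\max_k|z_k|+\|(k^{1-\vartheta/2}z_k)_k\|_* .$$

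**Lemma 2.** *There are orthonormal functions $f_k$ supported in $[0,1/2]$ such that $\sum_k\sigma_k(\zeta_k+z_k)f_k$ is admissible whenever $\sigma(1+[z])$ is below a positive constant.*

*Proof.* For $s\ge1$, take compactly supported orthonormal $C^s$ wavelets (Daubechies, 1992). Keep those supported in $(0,1/2)$, ordered by level, so that $k\asymp2^r$ at level $r$. The $C^s$ norm of the series is $\lesssim\sigma(1+[z])\sum_r2^{r(s+1/2-\vartheta/2)}$, and this sum converges.

For $s=1/2$, take $f_k(p)=2\sin(2\pi kp)$ on $[0,1/2]$. If $c_0,c_1,\dots$ is convex and tends to zero, then $c_0/2+\sum_kc_k\cos kt$ is the Fourier series of a nonnegative integrable function (Zygmund, 1959, Chapter V, Theorem 1.5). Taking $c_0=2$ shows that $\sum_kk^{1-\vartheta/2}\cos kt$ is the Fourier series of a function $F\ge-1$. Our series vanishes at $0$ and $1/2$. It is absolutely continuous, with derivative
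$$2\sqrt2\pi\sigma\{F(2\pi p+U)+F(2\pi p-U)\}+4\pi\sigma\sum_kk^{1-\vartheta/2}z_k\cos(2\pi kp).$$
This exceeds $-1/2$ when $\sigma(1+[z])$ is small. ∎

We call $\sum_k\sigma_k\zeta_k(U)f_k$ the *basic element* with exponent $\vartheta$ and phase $U$. Added to $\mathrm{id}$, it gives a random quantile function that satisfies (A1)–(A3) for large $C$.

The next lemma produces the undetectable direction. It also places all eigenvalues of the right half between those of the left half.

**Lemma 3.** *Let $2\le m<\infty$ and $\tau=\{m\min(m,\log n)\}^{-s}$. There are an integer $K\ge1$ with $a:=\sigma_{K+1/2}\asymp\tau^{1/2}$, a number $b\asymp a$, a unit vector $e\in L^2(1/2,1)$ and a signed measure $\Delta$ on $\mathcal R$ such that*
$$\Delta(\mathcal R)=0,\qquad\int q\,d\Delta=be,\qquad\Big\|\int\nu_q^{\otimes m}\,d\Delta\Big\|_1\le\frac1{2n},\tag{S.6}$$
*where $\|\cdot\|_1$ is the total variation norm of a signed measure.*

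*For every $a_1\in[a,2a]$ there is also a finitely supported probability $\Lambda\ge|\Delta|$ on $\mathcal R$ with covariance*
$$a_1^2\,e\otimes e+\sum_{l\ge1}\sigma_{x_l}^2\,e_l\otimes e_l .$$
*Here $e,e_1,e_2,\dots$ are orthonormal, and the $x_l$ are distinct elements of $\{3/2,5/2,\dots\}\setminus\{K+1/2\}$. Under $\Lambda$, every nondegenerate linear functional has kurtosis $\lesssim1$.*

*Proof.* Let $\iota>0$ be a small constant. Implied constants in bounds stated in terms of $h$ below do not depend on $\iota$.

*Step 1: localized weights with vanishing moments.* Put $k_0=\min(m,\log n)$. Choose an even integer $D\ge6\vartheta+6$ and an odd integer $r\in[k_0,k_0+2]$. Set
$$M=Dr,\qquad\ell=\iota(k_0/m)^{1/2},\qquad h=\ell/M,\qquad t_i=\ell\sin\frac{\pi i}{2M}\quad(|i|\le M).$$
Then $|i|h\le|t_i|\le2|i|h$ and $h\le\iota$. For fixed $\iota$ we have $h^{2s}\asymp\tau$.

With $T_r$ the Chebyshev polynomial, $k_r(x)=\{T_r(x)/(rx)\}^D$ is an even polynomial of degree $M-D$. It satisfies $k_r(0)=1$ and $0\le k_r(t_i/\ell)\le(D/|i|)^D$. Let $\pi_i$ be probabilities proportional to $k_r(t_i/\ell)$, with the two end weights halved, and put $d_i=(-1)^i\pi_i$.

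The alternating sum over the extrema of $T_{2M}$, with end terms halved, annihilates polynomials of degree below $2M$. Hence
$$\pi_0\gtrsim1,\qquad\pi_i\lesssim|i|^{-D},\qquad\sum_id_it_i^k=0\quad(0\le k\le M).\tag{S.7}$$

*Step 2: an affine family.* We construct distributions $\mu_t$, $|t|\le\ell$, with $d\mu_t/d\mu_0=1+t\chi$ and $\|\chi\|_\infty\lesssim1$. Let $q_i$ be the quantile function of $\mu_{t_i}$, and put $u=\sum_id_iq_i$ and $e=u/\|u\|$. We shall have
$$\|q_i-q_0\|^2\lesssim|i|h,\qquad\|u\|\asymp h^s,\qquad|\langle q_i-q_0,e\rangle|\lesssim|i|h^s.\tag{S.8}$$
We work on $[0,1]$ and then rescale domain and range to $[1/2,1]$, which changes only constants.

For $s=1/2$, take
$$\mu_t=(\tfrac12+t)\,\mathrm{Unif}[0,h]+(\tfrac12-t)\,\mathrm{Unif}[1-h,1].$$
Then $q_i$ is uniformly within $h$ of $\mathbf 1\{p>\frac12+t_i\}$. This gives the first bound in (S.8), and $\|u\|\le\sum_i\pi_i\|q_i-q_0\|\lesssim h^{1/2}$. The function $\sum_id_i\mathbf 1\{p>\frac12+t_i\}$ jumps by $\pi_0$ at $1/2$ and is constant on an interval of length $h$ on each side. Thus $\|u\|\gtrsim h^{1/2}$. The third bound follows from the first.

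For $s\ge1$, fix $\Omega\in C_c^\infty(0,1)$ equal to $1$ on $[1/4,3/4]$, and a nonzero $\Omega_0\in C_c^\infty(2/5,3/5)$. The average of $\sum_id_i\cos(\lambda t_i)$ over $\lambda\in[4/(\pi_0h),8/(\pi_0h)]$ is at least $\pi_0/2$. Choose $\lambda\asymp1/h$ at which the sum is at least $\pi_0/2$. Put $O(p)=c\lambda^{-s}\Omega_0(p)\sin\lambda p$, with $c$ small and fixed.

Let $\mu_t$ have distribution function $(\mathrm{id}+O)^{-1}+t\Omega$. Then $\chi=\Omega'$, and the quantile function of $\mu_t$ is
$$(\mathrm{id}+t\Omega)^{-1}(p)+O(p-t).$$
After rescaling it lies in $\mathcal R$ if $c$ and $\iota$ are small. It is Lipschitz in $t$, which gives the first bound in (S.8).

Expand its first term in $t$ to order $2s$, and use (S.7) and the symmetry $d_i=d_{-i}$. Up to uniform errors $\lesssim h^{2s+1}$ in the first step and $\lesssim h^{s+1}$ in the second,
$$u(p)\approx\sum_id_iO(p-t_i)\approx c\lambda^{-s}\Omega_0(p)\sin(\lambda p)\sum_id_i\cos(\lambda t_i).$$
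The last expression gives $\|u\|\asymp h^s$. The middle one, after $s$ integrations by parts, gives $|\langle q_i-q_0,u\rangle|\lesssim h^{2s}$. This proves (S.8).

In both cases, expand $\prod_{l\le m}\{1+t_i\chi(y_l)\}$ into orthogonal terms in $L^2(\mu_0^{\otimes m})$. By (S.7),
$$\Big\|\sum_id_i\mu_{t_i}^{\otimes m}\Big\|_1^2\le\sum_{M<k\le m}\binom mk(\ell\|\chi\|_\infty)^{2k}\le\sum_{M<k\le m}(3\iota^2\|\chi\|_\infty^2)^k\le\frac1{4n^2}.\tag{S.9}$$
The last step holds for small $\iota$, because either $M\ge m$ or $M\ge\log n$.

*Step 3: a preliminary law.* Let $H=\sum_iB_iq_i$, with random convex weights of two equally likely types.

- In the first type, $H=q_I$ with $I\sim\pi$.
- In the second, the $B_i$ with $i\ne0$ are independent and uniform on $\{0,\beta_i\}$, where $\beta_i=|i|^{-D/4}/8$. The remaining weight is $B_0=1-\sum_{i\ne0}B_i\ge1/2$.

Since $\pi_i\lesssim\beta_i^4$, we have $(\mathbb EB_i^2)^{1/2}\lesssim\mathbb EB_i$ for all $i$. Both sides are of order $\beta_i$ for $i\ne0$.

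Let $\Sigma_0$ be the covariance of $H$. By (S.8), $\langle\Sigma_0e,e\rangle\lesssim h^{2s}$. Projecting off the span of $\{q_i-q_0:|i|\le l\}$ leaves total variance
$$\lesssim h\Big(\sum_{|i|>l}\beta_i|i|^{1/2}\Big)^2\lesssim h(l+1)^{-3\vartheta}.$$
So the $l$th eigenvalue of $\Sigma_0$ is $\lesssim hl^{-3\vartheta}$.

On the range of $\Sigma_0$ define
$$|y|_0=\|\Sigma_0^{-1/2}y\|=\min\{(\mathbb E\xi^2)^{1/2}:\mathbb E\xi=0,\ \mathbb E(\xi H)=y\}.$$
For a minimizing $\xi$ we have $\mathbb EH+y=\sum_i\mathbb E\{(1+\xi)B_i\}q_i$. By the Cauchy–Schwarz inequality these weights are nonnegative when $|y|_0$ is small. Hence there is a constant $c_1>0$ such that
$$|y|_0\le c_1\quad\Longrightarrow\quad\mathbb EH+y\in\mathcal R.\tag{S.10}$$

Taking $\xi=2(-1)^I$ on the first type and $\xi=0$ on the second shows that $|u|_0\le\sqrt2$. Also $|\Sigma_0e|_0^2=\langle\Sigma_0e,e\rangle\lesssim\|u\|^2$. Therefore
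$$y_0=u-\|u\|^{-1}\big(\Sigma_0e-\langle\Sigma_0e,e\rangle e\big)$$
satisfies $|y_0|_0\lesssim1$.

The operator $\Sigma_1=\Sigma_0+y_0\otimes y_0$ is thus dominated by a constant multiple of $\Sigma_0$. It has the eigenvector $e_0=e$, with eigenvalue $\varkappa_0=\|u\|^2+\langle\Sigma_0e,e\rangle\asymp h^{2s}$. Its other nonzero eigenvalues, with eigenvectors $e_l$, satisfy $\varkappa_l\lesssim hl^{-3\vartheta}$ for $l\ge1$.

*Step 4: adjusting the eigenvalues.* Let $p_0\le1/2$ be a constant, chosen below, and define $x_l^*$ by $\sigma_{x_l^*}^2=p_0\varkappa_l$. For small $\iota$, uniformly in $p_0$, we have $x_0^*\ge2$ and $x_l^*\ge6l^3$.

For $l=0,1,\dots$ in turn, let $x_l$ be the largest unused element of $\{3/2,5/2,\dots\}$ not exceeding $x_l^*$. Then $x_l>x_l^*-l-1$. Put $K=x_0-1/2$, and define $\upsilon_l\ge0$ by
$$p_0(1+\upsilon_0)\varkappa_0=a_1^2,\qquad p_0(1+\upsilon_l)\varkappa_l=\sigma_{x_l}^2\quad(l\ge1).$$
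We have $\upsilon_0\le2^{\vartheta+2}$ and $\upsilon_l\le\{1-1/(3l^2)\}^{-\vartheta}-1$. So $\sum_l\upsilon_l$ is bounded in terms of $\vartheta$ alone.

Let $\Lambda$ be the law of a variable that equals $H$ with probability $p_0$, and otherwise equals
$$\mathbb EH+\Big(\frac{p_0}{1-p_0}\Big)^{1/2}\Big\{\epsilon y_0+\sum_{l\ge0}\epsilon_l(\upsilon_l\varkappa_l)^{1/2}e_l\Big\},$$
with independent random signs. The braces have $|\cdot|_0$-norm $\lesssim1+(\sum_l\upsilon_l)^{1/2}$. By (S.10), a small constant $p_0$ makes $\Lambda$ a law on $\mathcal R$. Its covariance is as claimed.

Put $\Delta=(p_0/2)\sum_id_i\delta_{q_i}$ and $b=p_0\|u\|/2$. Then $|\Delta|\le\Lambda$, and (S.6) follows from (S.7) and (S.9).

For the kurtosis, fix a linear functional. The law $\Lambda$ mixes three components, each of weight at least $p_0/2$. So the standard deviation in each component, and the distance of its mean from the overall mean, are $\lesssim$ the overall standard deviation. Two components are affine in independent signs and have kurtosis at most $3$. In the remaining one, $q_I$, write $c_i$ for the value of the functional at $q_i-q_0$. Its central fourth moment is
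$$\lesssim\sum_i\pi_ic_i^4\lesssim\Big(\sum_{i\ne0}\beta_i^2c_i^2\Big)^2,$$
which is $16$ times the squared variance in the second type. ∎

We now couple the two halves. By Rudin (1959), there are signs $r_k$ with $\|(r_k)_{k\le K}\|_*\le5K^{1/2}$ for all $K$. Take $K$ from Lemma 3, and put $S_K=\sum_{k\le K}k^{\vartheta-2\varrho}\asymp S(\tau)$. Let $z$ be one of the unit vectors
$$\text{(i)}\quad z_k=r_kk^{\vartheta/2-\varrho}S_K^{-1/2}\mathbf 1\{k\le K\},\qquad\text{(ii)}\quad z=(1,0,0,\dots),$$
and put $z_k'=a^2\sigma_k^{-2}z_k=\{k/(K+1/2)\}^\vartheta z_k$. We claim that, with a constant free of $\sigma$ and $K$,
$$(1+\|z\|_*)\big([z]+[z']+\|z'\|_*+\langle z,z'\rangle\big)\lesssim1.\tag{S.11}$$
This is clear in case (ii). In case (i), partial summation gives, for each fixed real $c$,
$$\|(k^cz_k)_k\|_*\lesssim S_K^{-1/2}\sum_{k\le K}k^{c+(\vartheta-1)/2-\varrho}.$$
If $2\varrho\ne\vartheta+1$, both factors in (S.11) are therefore bounded. If $2\varrho=\vartheta+1$, they are $\lesssim S_K^{1/2}$ and $\lesssim S_K^{-1/2}$, respectively.

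Let $\mathsf U=(U,\epsilon_1,\epsilon_2,\epsilon_3)$, with new independent signs $\epsilon_i$. Define
$$\zeta'=\zeta+(\epsilon_1-\langle z,\zeta\rangle)z,\qquad W=\sum_k\sigma_k\zeta_k'f_k,\qquad g=\sum_k\sigma_kz_kf_k,\qquad g^*=\sum_k\sigma_k^{-1}z_kf_k .$$
The $\zeta_k'$ are centered, orthonormal and, by (S.11), uniformly bounded. Moreover, $\langle W,g^*\rangle=\epsilon_1$, $\mathbb E(\epsilon_1W)=g$ and $a\|g^*\|\le1$.

For a small constant $\eta\le1/2$, define an acute angle $\beta$ by $\sin\beta=\eta a\|g^*\|$, and put $\bar g=g^*/\|g^*\|$. For $\omega=\pm1$, let $R_\omega$ be the rotation with
$$R_\omega\bar g=\cos\beta\,\bar g+\omega\sin\beta\,e,\qquad R_\omega e=\cos\beta\,e-\omega\sin\beta\,\bar g,$$
which fixes the orthogonal complement of $\bar g$ and $e$. Put $R_0=I-(1-\cos\beta)\bar g\otimes\bar g$ and
$$V=R_0W-\eta a^2\epsilon_2g^*,\qquad T=\epsilon_1-\langle z',\zeta'\rangle+\epsilon_3,\qquad\Xi=\epsilon_1+\langle z,z'\rangle\epsilon_3 .$$

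We have $V=W+c\sum_k\sigma_kz_k'f_k$ for a random $c$ with $|c|\le1$. By (S.11) and Lemma 2, we can fix $\sigma$ so small that $V$ is always admissible. Also $|\Xi|\le2$ and $|T|\lesssim1$, so $\eta a|T|\le b$ for small $\eta$.

Apply Lemma 3 with $a_1^2=a^2(\eta^2+\cos^2\beta)\in[a^2,2a^2]$. Let $Q^\omega$ have left half $\mathrm{id}+V$ and, given $\mathsf U$, a right half drawn from the probability
$$\Lambda+\omega(\eta aT/b)\Delta .$$
Put $Y^\omega=Q^\omega-\mathbb EQ^\omega$.

**Lemma 4.** *(a) For large $C$, the law of $Q^\omega$ satisfies its part of (A1)–(A3). The function $R_\omega f_k$ is an eigenfunction, with index between $k$ and $2k-1$.*

*(b) $\mathbb E(\Xi Y^\omega)=R_\omega g=R_0g+\omega\eta ae$.*

*(c) Suppose further observations have a joint law with $\mathsf U$ that does not depend on $\omega$, and are conditionally independent of $Q^\omega$ given $\mathsf U$. Consider $n$ independent copies of these observations together with $m$ draws from $Q^\omega$. The two resulting laws are at total variation distance at most $1/2$.*

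*Proof.* (a) Since $\mathbb ET=0$, the right half has marginal law $\Lambda$. After centering, its conditional mean is $\omega\eta aTe$. Its cross-covariance with $V$ therefore involves only the direction $e$, and
$$\mathbb E\{\langle Y^\omega,e\rangle V\}=\omega\eta a\,\mathbb E(TV)=\omega\eta aR_0(g-a^2g^*).$$
Compare $Y^\omega$ with
$$Y^*=R_\omega(W+\omega a\epsilon_2e)=V+\omega a(\eta\epsilon_1+\epsilon_2\cos\beta)e .$$
The $e$-coordinate of $Y^*$ has variance $a_1^2$. It has the same covariance with $V$ as above, because $R_0g^*=\cos\beta\,g^*$. Hence $Y^\omega$ has covariance
$$R_\omega\Big(\sum_k\sigma_k^2f_k\otimes f_k+a^2e\otimes e\Big)R_\omega^*+\sum_{l\ge1}\sigma_{x_l}^2e_l\otimes e_l .$$
Its nonzero eigenvalues are simple. They equal $\sigma_x^2$, where $x$ runs over all positive integers and some half-integers greater than $1$. This gives the spacing condition and the claim about indices.

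The scores on the $e_l$ have bounded kurtosis by Lemma 3. The variable $\langle Y^\omega-Y^*,e\rangle$ has $L^4$ norm $\lesssim a$. So the score on $R_\omega e$ has $L^4$ norm $\lesssim a$. The score on $R_\omega f_k$ differs from $\sigma_k\zeta_k'$ by a variable of $L^4$ norm
$$\lesssim a|\langle e,R_\omega f_k\rangle|=\eta a^2|z_k|/\sigma_k\le\sigma_k .$$
This proves (A2).

(b) This follows from $\mathbb E(\Xi V)=R_0g$, $\mathbb E(\Xi T)=1$ and $\langle g,g^*\rangle=1$.

(c) A sample from $Q^\omega$ can be generated from $\mathsf U$ and $m$ draws from its right half: replace each draw, with probability $1/2$, by a draw from the left half. By (S.6), the two conditional laws given $\mathsf U$ are at total variation distance at most $1/(2n)$. Sum over the $n$ copies. ∎

### S.1.4 Proofs of the Lower Bound and the Corollaries

*Proof of Theorem 2.* It suffices to treat the three terms separately, omitting any that vanish. In each case we start from an independent predictor and response. We multiply their joint law by $1+\xi_1\xi_2$, where $\xi_1$ and $\xi_2$ are centered functions of the predictor and response variables and $|\xi_1\xi_2|\le1$. This preserves both marginals, and hence (A1)–(A3).

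*The term $n^{-\gamma}$.* Let $X$ and $Y$ be basic elements with exponents $\theta$ and $\vartheta$, and let $U$ be the phase of $Y$. Put $J=\lceil8n^{1/(\theta+2\rho)}\rceil$. For $\omega\in\{0,1\}^J$ and small $c>0$, set
$$w_\omega=cJ^{-\rho}\sum_{J\le j<2J}\omega_jf_j .$$
With $\xi_1\xi_2=\langle w_\omega,X\rangle\zeta_1(U)$, the model holds with $\Gamma_\omega=\sigma f_1\otimes w_\omega$, which satisfies (A4).

Even under full observation, the Kullback–Leibler divergence of the $n$ pairs from the case $\omega=0$ is at most $n\mathbb E\langle w_\omega,X\rangle^2\le c^2J$. The Varshamov–Gilbert bound supplies at least $2^{J/8}$ nonzero vectors that are at Hamming distance at least $J/8$ from each other and from zero. Their operators are separated by $\gtrsim J^{1-2\rho}\asymp n^{-\gamma}$ in squared norm. For small $c$, Fano's method (Tsybakov, 2009, Theorem 2.5) gives the claim.

*The term $\Phi(\tau_2)$.* Let $X$ be a basic element with exponent $\theta$ and phase $U'$. Let $Y=Y^\omega$, with $m=m_2$ and choice (i) of $z$. Put $J=\lceil S_K^{1/(\theta+2\rho-1)}\rceil$ and
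$$w=\frac1{40\sigma\sqrt J}\sum_{J\le j<2J}r_jj^{\theta/2}f_j .$$
Rudin's bound gives $|\langle w,X\rangle|\le1/2$. Take $\xi_1\xi_2=\langle w,X\rangle\Xi$. By Lemma 4(b), the model holds with $\Gamma_\omega=(R_\omega g)\otimes w$.

Its only nonzero coefficients pair $f_j$, $J\le j<2J$, with $R_\omega f_k$, $k\le K$. They are
$$\lesssim J^{(\theta-1)/2}S_K^{-1/2}k^{-\varrho}\lesssim j^{-\rho}k^{-\varrho}.$$
So (A4) holds, by Lemma 4(a). Moreover,
$$\|\Gamma_{+}-\Gamma_{-}\|_{\rm HS}^2=4\eta^2a^2\|w\|^2\asymp\tau_2J^\theta\asymp\Phi(\tau_2).$$
By Lemma 4(c), every test of $\omega$ errs with probability at least $1/4$ under one of the hypotheses. This gives the claim.

*The term $\min(\tau_1,n^{-1/2})$.* Additional measurements cannot make estimation harder. If $\tau_1>n^{-1/2}$, increase $m_1$ to the first value at which $\tau_1\le n^{-1/2}$; there $\tau_1\asymp n^{-1/2}$. We may therefore assume $\tau_1\le n^{-1/2}$.

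Let $X$ be the element of Lemma 4 with exponent $\theta$, $m=m_1$ and choice (ii) of $z$. Its first eigenfunction is $R_\omega f_1=\cos\beta\,f_1+\omega\sin\beta\,e$, where $\sin\beta=\eta a/\sigma$. Let $Y$ be a basic element with exponent $\vartheta$ and phase $U'$, and take
$$\xi_1\xi_2=\tfrac14\langle X,R_\omega f_1\rangle\zeta_1(U').$$
Then $\Gamma_\omega=\frac\sigma4f_1\otimes R_\omega f_1$ satisfies (A4), and $\|\Gamma_+-\Gamma_-\|_{\rm HS}^2\asymp\eta^2\tau_1$.

Define auxiliary laws by replacing $R_\omega f_1$ with $\cos\beta\,f_1$ in $\xi_1$. Lemma 4(c) applies to them, because $\langle X,f_1\rangle$ is a function of $\mathsf U$. For one pair, the chi-squared divergence of each true law from its auxiliary law is
$$\lesssim\sin^2\!\beta\;\mathbb E\langle X,e\rangle^2\lesssim\eta^2\tau_1^2\le\eta^2/n .$$
For a small constant $\eta$, Pinsker's inequality and the triangle inequality show that the two true data laws are at total variation distance at most $3/4$. Every test therefore errs with probability at least $1/8$ under one of them. ∎

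*Proof of Corollary 1.* If $m_1\ge m_2$, then $\tau_1\le\tau_2\le\Phi(\tau_2)$. So the bounds of Theorems 1 and 2 agree under either condition in (a). In (b) we have $\gamma>1/2$. The risk is then $O(n^{-\gamma})$ exactly when $\tau_1+\Phi(\tau_2)=O(n^{-\gamma})$, and solving for $m_1$ and $m_2$ gives the thresholds. ∎

*Proof of Corollary 2.* The conditional Fréchet mean has quantile function $\mathbb EQ_2+\Gamma(Q_\mu-\mathbb EQ_1)$. Projection onto the closed convex set of quantile functions is a contraction. Lemma 1 gives $\mathbb E\|\bar Q_a-\mathbb EQ_a\|^2\lesssim\tau_a+G/n\lesssim\alpha$. The result follows from Theorem 1, $\|\widehat\Gamma\|\le2C$ and $\|Q_\mu-\mathbb EQ_1\|\le1$. ∎
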